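# The Limits of Effective Dimension in Linear Bandits under Censorship

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for linear bandits, with or without censored feedback, are usually stated through an *effective dimension*: a formula in the action sets and the observation probabilities. We determine how accurate such a formula can be. For arbitrary action sets, finitely many contexts with a known law, and arbitrary censorship, we give an effective dimension that determines the minimax regret within a factor $d^{1/4}$, up to logarithms and a burn-in term. We then prove that the exponent $1/4$ is optimal. No formula built from a bounded number of maxima, minima and expectations achieves a smaller one, even with two contexts and a single censorship threshold. This theorem needs no complexity assumption. For the classical linear bandit, with one action set and no censorship, we rule out every exponent below $1/6$. Hence its minimax regret has no characterization of this kind, and no oracle-efficient policy is nearly minimax optimal on every action set. The proof embeds games against nature into action sets that are almost unions of Euclidean balls.

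## 1 Introduction

A linear bandit is specified by the actions on offer and, when feedback may be lost, by the probability of observing each of them. One would like to read the difficulty of the problem off this specification. Guinet, Amin and Jaillet [1] proposed an effective dimension for this purpose. With $d$ independent arms observed with probabilities $p_a$, they bound the regret of UCB by $\tilde O(\sqrt{d_{\rm eff}T})$, where $d_{\rm eff}=\sum_a 1/p_a$. For linear contextual bandits they obtain upper bounds under threshold models of censorship.

The question behind their work is whether some effective dimension gives the *minimax* regret of every instance. This is unresolved even without censorship. The rate varies between $\sqrt{dT}$ and $d\sqrt T$ with the geometry of the action set, and matching bounds are known for particular families [2, 4, 5]. We show that the answer is no, and we find the exponent of the best possible approximation.

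### 1.1 Related Work

The closest upper bound is due to Wagenmaker, Katz-Samuels and Jamieson [6], who minimize regret by experimental design with Gaussian-width constraints. Our algorithm in Sec. 3 adapts theirs, using the reduction of known contexts to a single action set from [11]. Action-dependent noise, a close relative of censorship, is studied in [10]. Gaussian width is known to be optimal for fixed designs [7, 8, 9].

Maiti, Xu and Jamieson [7] show that adaptivity beats Gaussian width in best-arm identification on a union of orthogonal balls, by estimating the norm of each block. We start from their example. It defeats one formula, whereas we must defeat all formulas at once and also pay for exploration.

For general reward classes, the decision-estimation coefficient gives upper and lower bounds that differ by an estimation term [12, 13]. Bandit learnability can be undecidable [14] and admits no combinatorial dimension [15]. Those impossibility results use specially designed reward classes. Ours hold for finite-dimensional linear rewards with Gaussian noise.

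We rely on the oracle separation of Aiello, Goldwasser and Håstad [16]. We also borrow ideas from cheat sheets [21], locking schemes [22], moment matching for distinct elements [23], lattice smoothing [24] and multilevel Monte Carlo [25].

### 1.2 Summary of Results

In Sec. 3 we define an effective dimension $d_{\rm eff}$ for every instance. Up to logarithms and a burn-in term, the minimax regret lies between $d^{-1/4}\sqrt{d_{\rm eff}T}$ and $\sqrt{d_{\rm eff}T}$ (Thm. 3.1). We then define *static formulas*, a class that contains $d_{\rm eff}$ and the usual geometric complexity measures.

Sec. 4 contains the main result (Thm. 4.1). No static formula improves the exponent $1/4$, and none improves on $1/6$ for a single uncensored action set. The latter rests on a family of action sets whose regret is about $d^{2/3}\sqrt T$ or at least about $d^{5/6}\sqrt T$, for all $T\ge d^2$, depending on the value of an embedded game (Thm. 4.2). The same reduction gives PSPACE-hardness when instances are described by circuits.

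## 2 Problem Setup and Background

**Bandit Model.** An instance has $n\ge1$ known compact *menus* $\mathcal A_1,\dots,\mathcal A_n$ that together span $\mathbb R^d$. In each round $t\le T$, a menu is drawn uniformly and independently, and the agent picks $a_t$ from it. The reward is $\langle a_t,\theta\rangle$ plus independent standard Gaussian noise. The classical linear bandit is the case $n=1$.

**Information Structure.** A known Borel function $p$ with values in $[p_{\min},1]$, $p_{\min}>0$, gives the observation probabilities. The agent sees $o_t\sim\mathrm{Bernoulli}(p(a_t))$, and sees the reward only if $o_t=1$. Censorship is *single-threshold* if $p$ is constant on a half-space and on its complement. This is the simplest nonconstant model in [1].

**Algorithms.** All policies are allowed. We view a policy as choosing, before the menu is drawn, a *selection* $\alpha$ of one action $\alpha_c$ from each menu. Put

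$$x(\alpha)=\frac1n\sum_c\alpha_c,\qquad M(\alpha)=\frac1n\sum_c p(\alpha_c)\,\alpha_c\alpha_c^\top ,$$

and let $K$ be the convex hull of the points $x(\alpha)$. A *design* is a finite measure $\nu$ on selections. Its information matrix is $W(\nu)=\int M\,d\nu$.

**Performance Criterion.** Let $h(\theta)=\max_{x\in K}\langle x,\theta\rangle$, $\Delta_\theta(x)=h(\theta)-\langle x,\theta\rangle$ and $\Delta_{\max}(\theta)=\max_{x\in K}\Delta_\theta(x)$. With $\Theta=\{\theta:\Delta_{\max}(\theta)\le1\}$, the minimax regret is

$$R_T=\inf_\pi\sup_{\theta\in\Theta}\mathbb E\sum_{t\le T}\Delta_\theta(x(\alpha_t)).$$

### 2.1 Notations

We write $\mathbb B_k$ for the unit ball of $\mathbb R^k$, $\|x\|_W^2=x^\top Wx$, and $g$ for a standard Gaussian vector. For $W\succ0$, the width of a set $S$ is $w(S,W)=\mathbb E\sup_{x,y\in S}\langle x-y,W^{-1/2}g\rangle$. The burn-in term is $\beta=nd^2/p_{\min}$. The letters $c,C$ denote absolute constants when they are not indices, and $\tilde O$ hides fixed powers of $\log(dT)$. PH is the polynomial hierarchy.

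## 3 Arbitrary Action Sets and Censorship

### 3.1 Effective Dimension and Regret Bounds

For $\vartheta\in\mathbb R^d$, let $S_\vartheta=\{x\in K:\Delta_\vartheta(x)\le1\}$ be the cap of near-optimal points. Define

$$D(\vartheta)=\inf_{\nu:\,W(\nu)\succ0} w(S_\vartheta,W(\nu))^2\int(1+\Delta_\vartheta)\,d\nu,\qquad d_{\rm eff}=\sup_\vartheta\min\Big\{D(\vartheta),\frac{T}{(1+\Delta_{\max}(\vartheta))^2}\Big\}.$$

Thus $D(\vartheta)$ is the cost, in time and regret, of resolving the cap. For $d\ge2$ independent arms, the design $\nu(a)=p_a^{-1}(1+\Delta_\vartheta(a))^{-2}$ gives $D(\vartheta)\le C\log d\sum_a1/p_a$. Also $D(0)\ge c\sum_a1/p_a$. So for large $T$ we recover the effective dimension of [1] up to a logarithm.

**Theorem 3.1.** *Let $\Gamma^\star=\sqrt{d_{\rm eff}T}+\beta$. For every instance and every $T\ge2$,*

$$R_T\le C\log^2(dT)\,\Gamma^\star\qquad\text{and}\qquad \Gamma^\star\le C\,d^{1/4}(R_T+\beta).$$

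The second inequality extracts a good design from any good policy. A two-point argument bounds the diameter of the cap, and a Gaussian prior then bounds its width.

### 3.2 Static Formulas

The definition of $R_T$ is itself an exact formula, so we must say which formulas count. An instance is *listed* if each menu is the image of a map from $\{0,1\}^b$ to actions and probabilities with $b$-bit rational entries. Every instance with finite rational menus has this form.

**Definition 3.2.** A function $\Gamma$ of a listed instance and of $T$ is a *static formula* if it can be approximated within a constant factor in time polynomial in $n+d+b+T$, using an oracle for a fixed level of PH relative to the listing maps. It has *accuracy* $A(d)$ on a class of instances if, on that class, $R_T=\tilde O(\Gamma)$ and $\Gamma=\tilde O(A(d)(R_T+\beta))$.

The class is closed under maxima and minima over objects of polynomial size, such as parameters, subspaces, sparse designs and action sequences. By approximate counting [20], it is also closed under expectations of nonnegative quantities over such objects. It therefore covers optimal-design values, Gaussian widths, maximal information gain, worst-case elliptical potentials, and their localizations. It does not allow optimization over all priors or all adaptive policies.

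**Lemma 3.3.** *$\Gamma^\star$ is a static formula. Hence accuracy $d^{1/4}$ is attainable on all listed instances.*

## 4 Limits of Effective Dimension

### 4.1 Games and Regret Bounds

**Theorem 4.1.** *Fix $\gamma>0$.*

1. *No static formula has accuracy $d^{1/4-\gamma}$, even on instances with two menus and single-threshold censorship.*
2. *No static formula has accuracy $d^{1/6-\gamma}$ on uncensored instances with one menu.*
3. *Let a policy run in polynomial time with the oracles of Def. 3.2. There are uncensored one-menu instances with arbitrarily large $d$ on which its worst-case regret at $T=d^3$ exceeds $d^{1/6-\gamma}R_T$.*
4. *If the listing maps are given as circuits, approximating $R_T$ within the factors in parts 1 and 2, on the respective classes, is PSPACE-hard.*

A *game* of depth $J$ is a predicate $O:\{0,1\}^{2J}\to\{0,1\}$. In each round a player chooses a bit and a fair coin is tossed. The value function is $V=O$ on strings of length $2J$, and

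$$V(v)=\max_{e\in\{0,1\}}\tfrac12\big(V(ve0)+V(ve1)\big)$$

on shorter strings of even length. The game is *low* if $V(\emptyset)\le1/2$ and *high* if $V(\emptyset)=1$.

**Theorem 4.2.** *For every $\gamma>0$, each game can be mapped to two instances of dimension polynomial in $J$. Their actions are computable in polynomial time given $O$, and the following bounds hold.*

| Instance | Horizons | Low game | High game |
|---|---|---|---|
| (A) One menu, no censorship | $T\ge d^2$ | $R_T=\tilde O(d^{2/3+\gamma}\sqrt T)$ | $R_T\ge d^{5/6-\gamma}\sqrt T$ |
| (B) Two menus, one threshold, probabilities $1$ and any $p\le1/d$ | $d^2/p\le T\le d/p^2$ | $R_T=\tilde O(d^{1/2+\gamma}\sqrt{T/p})$ | $R_T\ge d^{3/4-\gamma}\sqrt{T/p}$ |

Throughout the construction, $s\ge10$ is an integer chosen large in terms of $\gamma$. By adding dummy rounds, we assume $J$ is large in terms of $s$.

### 4.2 From Games to Tables

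A *table* is a string $z\in\{0,1\}^k$. We build a property of tables that is easy to check given a short key. A low game forces every table with the property to leak its key. A high game allows the key to stay hidden.

**Proposition 4.3.** *From a game one can compute integers $J\le\ell\le k^{1/s}$, with $k$ polynomial in $J$, and a set of at most $k^s$ keys. Each key $\kappa$ has a family of $\ell$-subsets of $[k]$, called teams. Whether a team is valid in $z$ depends only on its own bits, and is decidable in polynomial time given $O$. The* score *of $\kappa$ is the fraction of positions that lie in its valid teams. Moreover:*

* *(a) For each $\kappa$ and position $i$, there is a known set of bits, contained in every team containing $i$, that names the only such team that can be valid. In particular, the valid teams of a key are disjoint.*
* *(b) If the game is low, a randomized decoder reads $O(\ell^2\log(\ell/\delta))$ bits and outputs $\kappa$ with probability $1-\delta$, whenever $\kappa$ has score at least $1-1/\ell$.*
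* *(c) If the game is high, there are laws $\mu_0,\mu_1$ on tables with three properties. Under $\mu_0$, with probability $1-k^{-2}$, all scores are $0$. Under $\mu_1$, with probability $1-1/k$, some score is at least $1-1/(2\ell)$. An algorithm that adaptively reads at most $q=k^{1-4/s}$ bits distinguishes them with advantage at most $2/\sqrt k$.*

### 4.3 From Tables to Action Sets

Let $\omega=\lceil\log k\rceil$. Let $\chi:\mathbb R\to[0,1]$ be a piecewise polynomial $C^2$ function with absolutely bounded derivatives. It equals $1$ within $1/8$ of the integers in $[-\omega^2,\omega^2]$, and vanishes at distance at least $1/4$ from them.

A vector $u\in\mathbb R^k$ encodes the table $z(u)$ whose $i$-th bit is the parity of the integer nearest to $\omega\sqrt k\,u_i$. For a key $\kappa$ and its teams $Q$, put

$$\psi_Q(u)=\mathbf 1\{Q\text{ valid in }z(u)\}\prod_{i\in Q}\chi(\omega\sqrt k\,u_i),\qquad F_\kappa=\frac{\eta\ell}{k}\sum_Q\psi_Q ,$$

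where $\eta=c/(\omega\ell)^2$ for a small constant $c$. Add a dummy key $\bot$ with $F_\bot\equiv\eta(1-1/\ell)$. For unit vectors $v$, define

$$a_\kappa(v)=c_\kappa(v)\,v+\nabla F_\kappa(v),\qquad c_\kappa(v)=1+F_\kappa(v)-\langle\nabla F_\kappa(v),v\rangle .$$

Let $\mathcal K$ consist of $\mathbb B_k$ and all points $a_\kappa(v)$.

**Lemma 4.4.** *We have $\mathbb B_k\subset\mathcal K\subset(1+\eta)\mathbb B_k$. The support function of $\mathcal K$ is $H=\max_\kappa H_\kappa$, where $H_\kappa(\theta)=\|\theta\|\big(1+F_\kappa(\theta/\|\theta\|)\big)$.*

So $\mathcal K$ is nearly a ball, and it can be optimized over efficiently by enumerating the keys. Let $\mathcal K^{(j)}$ and $\mathbb B^{(j)}$ be copies of $\mathcal K$ and $\mathbb B_k$ in the $j$-th of $N$ orthogonal blocks, and let $\theta_j$ be the corresponding part of $\theta$.

* **Instance (A).** Take $N=\lceil\sqrt k\rceil$, $d=Nk$, and the menu $\bigcup_j\mathcal K^{(j)}$.
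* **Instance (B).** Take $N=k$ and $d=Nk+1$. The *main* menu is $\{(\frac12,\frac a2):a\in\bigcup_j\mathcal K^{(j)}\}$. The *survey* menu is $\{(0,\sqrt p\,a):a\in\bigcup_j\mathbb B^{(j)}\}$. An action is observed with probability $p$ if its first coordinate is at least $1/4$, and always otherwise.

In (A), we also call the only menu the main menu.

### 4.4 Probing a Block

In a high game, the best block cannot be recognized without reading about $k$ bits of a typical block. In a low game, a few bits reveal the key, and the value of the block can then be estimated by sampling.

A *probe* of a block returns $\langle v,\theta_j\rangle+N(0,1)$ for a chosen unit vector $v$. We write $X\lesssim Y$ for $X\le(\ell\log(kT))^CY$. "With high probability" means with probability at least $1-(kT)^{-10}$.

**Lemma 4.5.** *Let $\theta\in\mathbb R^k$ have norm $r\le10$. Each of the following tasks can be done with high probability. In (b)–(d), $r$ is known up to a constant factor.*

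* *(a) For $\sigma\le10$, estimate $r$ within $\sigma$, using $\lesssim k/\sigma^2$ probes.*
* *(b) If the game is low, find $\hat\kappa$ with $H(\theta)=\max\{H_\bot(\theta),H_{\hat\kappa}(\theta)\}$, using $\lesssim k/r^2$ probes.*
* *(c) Given $\kappa$ and $\sigma\le r$, estimate $H_\kappa(\theta)$ within $\sigma$, using $\lesssim k/\sigma^2$ probes.*
* *(d) Given $\kappa$ and $\sigma\le r/\sqrt k$, find $\hat a\in\mathcal K$ whose offset $H_\kappa(\theta)-\langle\hat a,\theta\rangle$ lies in $[0,k\sigma^2/r]$, and estimate this offset within $\sqrt k\,\sigma^2/r$, using $\lesssim k/\sigma^2$ probes.*

In (B), probes cause negligible regret. In (A), each costs up to order $r$, and part (d) keeps the total cost under control at all horizons. This is the source of the two different exponents.

## 5 Concluding Remarks

An effective dimension can describe censored linear bandits within a factor $d^{1/4}$, and no static formula has a smaller exponent. A polynomial gap persists in the classical uncensored model. An exact theory must therefore either restrict the geometry or use a quantity as expressive as a game of unbounded depth.

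We do not determine the optimal exponent for a single menu, which lies in $[1/6,1/4]$. Our results also assume a known context law. They do not address the minimax regret against an adversary that may offer arbitrary menus.

## A Preliminaries

We use the following known facts.

**(F1) Gaussian suprema.** Let $Z=\sup_{x\in S}\langle x,g\rangle$ and $R=\sup_{x\in S}\|x\|$. Then $\operatorname{Var}Z\le R^2$ and $\mathbb P(Z>\mathbb EZ+Ry)\le e^{-y^2/2}$. If $S=-S$, then $R\le\sqrt{\pi/2}\,\mathbb EZ$. The width $w(S,W)$ is nonincreasing in $W$.

**(F2) Matrix Chernoff [26].** Suppose independent positive semidefinite $d\times d$ matrices have norm at most $R$ and expected sum $I$. Their sum dominates $I/2$ with probability at least $1-de^{-1/(8R)}$.

**(F3) Linear bandits [3].** In dimension $k$, with actions and parameter of bounded norm, OFUL has expected regret $O(k\sqrt T\log(kT))$.

**(F4) Interactive proofs.** There are an oracle $\mathcal O$ and a language in $\mathrm{IP}^{\mathcal O}\setminus\mathrm{PH}^{\mathcal O}$ [16]. Without an oracle, IP = PSPACE [19]. Relative to any oracle, an interactive proof can be made public-coin and perfectly complete [17, 18]. Each input then defines a game of polynomial depth with a polynomial-time predicate. This game is high for members of the language and low otherwise.

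**(F5) Poisson summation.** For large $k$, any $\sigma^2\ge\omega^2/2$, any real $y$ and $e\in\{0,1\}$,

$$\sum_{x\in2\mathbb Z+e}e^{-(x-y)^2/(2\sigma^2)}=\sigma\sqrt{\pi/2}\,(1\pm k^{-10}).$$

Indeed, the relative error is at most $2\sum_{j\ge1}\exp(-\pi^2\sigma^2j^2/2)$.

**(F6) Optimal design.** If $W\succ0$ maximizes $\log\det$ over a compact convex set of positive semidefinite matrices, then $\operatorname{tr}(W^{-1}W')\le d$ for every $W'$ in the set.

Apply (F6) to the closure of the information matrices of probability designs. This gives a probability design $\nu_0$ with $\operatorname{tr}(W(\nu_0)^{-1}M(\alpha))\le2d$ for all $\alpha$. Hence, for every $x\in K$ and every action $a$,

$$\|x\|^2_{W(\nu_0)^{-1}}\le 2d/p_{\min},\qquad \|a\|^2_{W(\nu_0)^{-1}}\le2nd/p_{\min}.\tag{1}$$

## B Proof of Sec. 3 - Arbitrary Action Sets and Censorship

### B.1 Proof of Thm. 3.1: Upper Bound

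Put $\bar d=d_{\rm eff}+1/T$, $\epsilon_\star=4\sqrt{\bar d/T}$, $\epsilon_i=2^{-i}$ and $\hat\theta_0=0$. We run phases $i=0,1,\dots$ while $\epsilon_i\ge\epsilon_\star$, and maintain

$$|\Delta_{\hat\theta_i}-\Delta_\theta|\le\tfrac12(\epsilon_i+\Delta_\theta)\quad\text{on }K.\tag{2}$$

This holds for $i=0$. In phase $i$, let $\vartheta=\hat\theta_i/\epsilon_i$. By (2), $1+\Delta_{\max}(\vartheta)\le3/\epsilon_i$. Since $T\epsilon_i^2/9>d_{\rm eff}$, it follows that $D(\vartheta)<\bar d$. Choose $\nu$ with $w(S_\vartheta,W(\nu))\le1$ and $\int(1+\Delta_\vartheta)d\nu\le\bar d$, and let $|\nu|$ be its mass.

Let $\Lambda=C\log(dT)$. Play $\lceil\Lambda|\nu|/\epsilon_i^2\rceil$ independent selections from $\nu/|\nu|$, and $\lceil\Lambda nd/p_{\min}\rceil$ from $\nu_0$. By (2), the expected regret of the phase is $O(\Lambda\bar d/\epsilon_i+\Lambda\beta)$.

Let $\hat\theta_{i+1}=\theta+\xi$ be the least-squares estimate from this phase. By (1) and (F2), the observed design matrix dominates $\Lambda W(\nu)/(2\epsilon_i^2)$, except with probability $T^{-3}$. Given that matrix, $\xi$ is Gaussian. By (F1), except with a further probability $T^{-3}$,

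$$\sup_{x,y\in S_\vartheta}\langle x-y,\xi\rangle\le\epsilon_i/24 .$$

Let $\hat x$ be optimal for $\hat\theta_i$. For $x\in K$, the point $\hat x+(x-\hat x)/(1+\Delta_\vartheta(x))$ lies in $S_\vartheta$. Therefore $e(x)=\langle x-\hat x,\xi\rangle$ satisfies $|e(x)|\le(\epsilon_i+\Delta_\theta(x))/16$. Now

$$\Delta_{\theta+\xi}(x)=\Delta_\theta(x)-e(x)+\max_{y\in K}\big(e(y)-\Delta_\theta(y)\big),$$

and the maximum lies in $[-\epsilon_i/16,\epsilon_i/16]$. This gives (2) for $i+1$.

After the last phase, play greedily. By (2), this costs at most $\epsilon_\star$ per round. There are at most $\log_2T$ phases, and summing their costs proves the bound. ∎

### B.2 Proof of Thm. 3.1: Lower Bound

Let $m_0=128d^2/p_{\min}$. Since $d_{\rm eff}\le T$, we may assume $T\ge m_0$. Put $B=8(R_T+1)+m_0$ and $\epsilon=B/T$. Fix a policy with worst-case regret at most $B/8$.

It suffices to bound the minimum defining $d_{\rm eff}$ by $C\sqrt d\,B^2/T$ for each $\vartheta$. This is immediate if $\Delta_{\max}(\vartheta)\ge1/(2\epsilon)$. Otherwise put $\theta_0=\epsilon\vartheta$, so that $\Delta_{\max}(\theta_0)\le1/2$, and write $S=S_\vartheta=\{\Delta_{\theta_0}\le\epsilon\}$.

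**A design.** Call $\nu$ *cheap* if $|\nu|\le T$ and $\int\Delta_{\theta_0}d\nu\le B+1$. Both $\nu_1=m_0\nu_0$ and the expected play counts $\nu_2$ of the policy under $\theta_0$ are cheap. Let $W$ maximize $\log\det$ over the closure of $\{W(\nu_1+\nu_2+\nu):\nu\text{ cheap}\}$. By (F6) and (1),

$$\operatorname{tr}(W^{-1}W(\nu))\le d\ \text{ for cheap }\nu,\qquad \Delta_{\max}(v)\le\|v\|_W/(4\sqrt d)\ \text{ for all }v.\tag{3}$$

A cheap design has $\int(1+\Delta_\vartheta)d\nu\le3T$. So $D(\vartheta)\le9Tw^2$, where $w=w(S,W)$. We show that $w\le800d^{1/4}\epsilon$.

**Diameter.** Let $\|v\|_W\le1/2$. Then $\theta_0\pm v\in\Theta$. The divergence of the history from $\theta_0$ to either parameter is $\|v\|^2_{W(\nu_2)}/2\le1/8$, so the total variation distance is at most $1/4$.

Under each of $\theta_0\pm v$, the average of the points $x(\alpha_t)$ is $\epsilon$-optimal with probability at least $7/8$. Under $\theta_0$, it is therefore $\epsilon$-optimal for both with positive probability. Hence

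$$h(\theta_0+v)+h(\theta_0-v)\le2h(\theta_0)+2\epsilon .$$

For $x,y\in S$, the left side is at least $2h(\theta_0)-2\epsilon+\langle x-y,v\rangle$. Thus $\|x-y\|_{W^{-1}}\le8\epsilon$.

**Width.** Suppose that $\tau=8\epsilon/w\le d^{-1/4}/100$. Draw $\theta=\theta_0+\xi$ with $\xi=\tau W^{-1/2}g$, and let $x_0$ be optimal for $\theta_0$. The variable $\sup_{x\in S}\langle x-x_0,\xi\rangle$ has mean $4\epsilon$ and standard deviation at most $8\tau\epsilon$. Together with (3), this shows that the event

$$E=\{\theta\in\Theta,\ \Delta_\theta(x_0)\ge\epsilon\}$$

has probability at least $1/2$.

Stop at the first time $\sigma$ when $\sum_{t\le\sigma}\Delta_{\theta_0}(x(\alpha_t))\ge B$, or at $T$. The empirical design up to $\sigma$ is cheap. Put $X=\sum_{t\le\sigma}(x(\alpha_t)-x_0)$. Then $x_0+X/(2T)\in S$, so $\|X\|_{W^{-1}}\le16B$. On $E$, the regret up to $\sigma$ equals

$$\sigma\Delta_\theta(x_0)+\sum_{t\le\sigma}\Delta_{\theta_0}(x(\alpha_t))-\langle X,\xi\rangle\ \ge\ B-\langle X,\xi\rangle .$$

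Consequently $B/2\le B/8+(\mathbb E\langle X,\xi\rangle^2)^{1/2}$.

Given the stopped history, $g$ is Gaussian with some mean $\bar g$ and covariance $(I+\tau^2A)^{-1}$. Here $A=W^{-1/2}\big(\sum_{t\le\sigma}o_ta_ta_t^\top\big)W^{-1/2}$. By (3),

$$\mathbb E\|\bar g\|^2=d-\mathbb E\operatorname{tr}(I+\tau^2A)^{-1}\le\tau^2\,\mathbb E\operatorname{tr}A\le\tau^2d .$$

It follows that $(\mathbb E\langle X,\xi\rangle^2)^{1/2}\le16B\tau\sqrt{1+\tau^2d}<B/4$, a contradiction. ∎

### B.3 Proof of Lemma 3.3

We show that the supremum and infimum can be restricted to strings of polynomial length.

Parameters with $\Delta_{\max}(\vartheta)>T$ contribute at most $1$ to $\sqrt{d_{\rm eff}T}$. The others may be taken in the span of $K-K$, where Cramer's rule bounds their norm by $2^{\rm poly}$. Round them so that $1+\Delta_\vartheta$ changes by at most a factor $2$. This changes $D$ by a constant factor, because $\{\Delta_\vartheta\le3\}$ lies in a threefold dilate of $S_\vartheta$.

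Normalize a design to have cost $1$. Add exponentially small weights on $d$ selections whose actions span $\mathbb R^d$, so that $W(\nu)\succeq2^{-\rm poly}I$. By Carathéodory's theorem, $d^2+1$ atoms suffice. Round their weights upward. The cost grows by a constant factor and the width does not grow.

Finally, the supremum inside $w$ is computed by linear programming over $K$ with one extra constraint, which takes polynomial time with an NP oracle. By (F1), its standard deviation is at most a constant times its mean. Sampling therefore approximates $w$ within a constant factor. Bounded-error sampling can be simulated in PH, relative to any oracle. ∎

## C Proof of Sec. 4.2 - Tables

### C.1 Construction

**Chains.** For a string $y$, let $y'$ be $y$ with its last bit flipped, and let $y^-$ be $y$ without its last two bits. A *chain* is a list $(y_1,\dots,y_J)$ with $|y_j|=2j$ and $O(y_J)=O(y_J')=1$. Its members need not extend one another.

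A chain fills $L=4(J-1)$ columns. For each level $j<J$, two columns have sign $+$ and two have sign $-$. In *orientation* $o\in\{\pm1\}$, both level-$j$ columns of sign $o$ hold $y_{j+1}^-$. The other two hold $y_j$ and $y_j'$.

We always have $2V(y_j^-)\ge V(y_j)+V(y_j')$. Summing over $j\le J$ gives, for a low game,

$$o\sum_{\text{columns}}\text{sign}\cdot V(\text{entry})=\sum_{j<J}\big(2V(y_{j+1}^-)-V(y_j)-V(y_j')\big)\ge2-2V(\emptyset)\ge1.\tag{4}$$

**Layout.** Let $m$ be a power of two, to be fixed below. A key is a vector $(\kappa^1,\dots,\kappa^s)\in\mathbb Z_m^s$. We also read it as $b=s\log_2m$ signs $\kappa_1,\dots,\kappa_b$.

The table has rows indexed by $\mathbb Z_m$, and $L$ columns for each $i\le b$. At each row and column it has one *open cell* of $2J$ bits and $s$ *shares*. Each share is long enough to write a chain and $L$ row numbers. In a level-$j$ column, the entry of an open cell is its first $2j$ bits.

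Under key $\kappa$, the *site* at row $r$ of a column consists of its open cell and, for each $e\le s$, the $e$-th share at row $r+\kappa^e$. The XOR of these shares is the site's *note*. The sites partition the table.

A *team* consists of one site from each of the $L$ columns of some index $i$. It is *valid* if three conditions hold:

* all its notes agree;
* the note lists the team's rows and a chain;
* its open cells hold that chain in orientation $\kappa_i$.

Let $\ell$ be the number of bits in a team. Then $k=bm\ell$ and $\ell\ge4bL$. The note of a site names the only valid team that can contain it. This proves Prop. 4.3(a).

**Parameters.** Let $\Lambda=8\ell$, and define positive integers $n_c$ and $Z$ by

$$\prod_{u=2}^s(\Lambda^u+y)=\sum_{c=0}^{s-1}n_cy^c,\qquad Z=\sum_cn_c\Lambda^c .$$

Substituting $y=-\Lambda^u$ and $y=\Lambda$ gives

$$\sum_c(-1)^cn_c\Lambda^{cu}=0\quad(2\le u\le s),\qquad n_0/Z\ge1-2/\Lambda .\tag{5}$$

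Put $\lambda_0=200\ell^2\log m$. For fixed $s$, both $b\ell$ and $Z\lambda_0$ are polynomial in $J\log m$. So we can choose $m$ polynomial in $J$ with $b\ell\le m^{1/s}$ and $2Z\lambda_0\le m^{1/s}$. Then $k\le m^{1+1/s}$ and $q\le m^{1-3/s}$. Also $m'=\lfloor m/(Z\lambda_0)\rfloor$ is at least $m^{1-1/s}$.

### C.2 Proof of Prop. 4.3(b)

Suppose $\kappa$ has score at least $1-1/\ell$. Among the sites of index $i$, a fraction at most $b/\ell\le1/(4L)$ lies outside valid teams. By (4), the average of $\kappa_i\cdot\text{sign}\cdot V(\text{entry})$ over the open cells of index $i$ is at least

$$\frac{1-1/(4L)}{L}-\frac1{4L}\ge\frac1{2L}.$$

The positions of the open cells do not depend on the key. Sampling $O(L^2\log(b/\delta))$ of them for each $i$ thus recovers every $\kappa_i$. ∎

### C.3 Proof of Prop. 4.3(c)

Fix a strategy that always wins. An *honest chain* has independent members $y_j$, each distributed as the first $j$ rounds of play. Then $y_j$, $y_j'$ and $y_{j+1}^-$ have the same law. So the law of any single column does not depend on the orientation.

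**The law $\mu_1$.** Draw $\kappa$ uniformly. For each $i$, create $m'$ independent *pools*. A pool contains $n_c$ independent honest chains of each class $c$. A chain of class $c$ has weight $\Lambda^c/Z$ and orientation $(-1)^c\kappa_i$. Each open cell independently picks a uniform pool of its index, picks a chain by weight, and shows that chain's entry.

A class-$0$ chain is picked on average $\lambda=m/(m'Z)\ge\lambda_0$ times per column. By Chernoff's bound, with probability at least $1-m^{-4}$, all these counts are at least $(1-1/(4\ell))\lambda$. In that case, group these sites into teams and give them the appropriate notes. By (5), the score is at least $1-1/(2\ell)$. Give all other sites arbitrary notes. Choose the shares uniformly subject to the notes.

**The law $\mu_0$.** Generate the open cells in the same way, with every $\kappa_i$ replaced by $+1$. Make all shares independent and uniform. A given team is then valid with probability at most $m^{-L^2}$. There are $m^s$ keys, each with $bm^L$ teams. A union bound shows that all scores vanish with probability at least $1-k^{-2}$.

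**Cells from one pool.** We claim that the joint law of at most $s$ cells drawn from one pool is unchanged when all orientations are reversed.

Fix the values of the cells. For a set $G$ of them, let $\pi_G^o$ be the probability that an honest chain in orientation $o$ shows those values. Write $w_a$ and $o_a$ for the weight and orientation of chain $a$. The probability of the values is a sum, over partitions of the cells, of

$$\sum_{\text{distinct }(a_G)}\ \prod_Gw_{a_G}^{|G|}\,\pi_G^{o_{a_G}} .$$

By inclusion–exclusion, this is a polynomial in the sums $\sum_aw_a^u\,\pi_{G_1}^{o_a}\cdots\pi_{G_r}^{o_a}$, where $u=|G_1|+\dots+|G_r|\le s$. If $u=1$, then $\pi^+_{G_1}=\pi^-_{G_1}$. If $u\ge2$, then by (5) the two orientations carry the same total of $w_a^u$. Each sum is therefore invariant, which proves the claim.

**Indistinguishability.** It suffices to treat a deterministic algorithm. Under $\mu_0$, also draw an independent uniform key $\kappa$. Consider the triple formed by $\kappa$, the answers received, and the pools of the open cells read. Call it *bad* if more than $s$ cells read come from one pool, or if all $s$ shares of some site are touched.

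Every triple that is not bad has the same probability in the two experiments. Indeed, the shares read are uniform and independent of everything else, and the claim applies to each pool. The advantage is thus at most the probability of a bad triple under $\mu_0$.

Under $\mu_0$, the pool of each newly read cell is uniform given the past, and $\kappa$ is independent of the answers. This probability is therefore at most

$$\frac{q^{s+1}}{m'^{\,s}}+\frac{q^s}{m^{s-1}}\le\frac2m\le\frac2{\sqrt k}.\qquad∎$$

## D Proof of Sec. 4 - Regret Bounds

### D.1 Proof of Lemma 4.4

Each $\psi_Q$ is $C^2$, with first partial derivatives $O(\omega\sqrt k)$ and second partial derivatives $O(\omega^2k)$. By Prop. 4.3(a), the teams whose functions have a given point in their support are disjoint. So the Hessian of $F=F_\kappa$ is block diagonal at every point. For small $c$ in the definition of $\eta$,

$$0\le F\le\eta\le\tfrac1{10},\qquad\|\nabla F\|\le\tfrac1{10},\qquad\|\nabla^2F\|\le\tfrac1{10}.$$

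In particular $c_\kappa(v)\in[0.9,1.2]$. For a unit vector $v$ and any $u\in\mathbb R^k$, put

$$B_v(u)=\tfrac12c_\kappa(v)\|u-v\|^2+F(u)-F(v)-\langle\nabla F(v),u-v\rangle .$$

Then $0\le B_v(u)\le\|u-v\|^2$ and $\|\nabla B_v(u)\|\le2\|u-v\|$. For a unit vector $u$, expanding $\|u-v\|^2$ gives

$$1+F(u)-\langle a_\kappa(v),u\rangle=B_v(u).\tag{6}$$

Thus $\max_v\langle a_\kappa(v),\theta\rangle=H_\kappa(\theta)$. The inclusions follow from $\|\theta\|\le H(\theta)\le(1+\eta)\|\theta\|$. ∎

We record a local form of $F$ for later use. For a genuine key, $F=\frac1k\sum_if_i$ with $f_i=\eta\sum_{Q\ni i}\psi_Q$. By Prop. 4.3(a), $f_i(u)$ and its gradient are determined by $\ell$ adaptively read coordinates. Let $[u]$ be $u$ with its coordinates clipped to $\pm(\omega^2+1)/(\omega\sqrt k)$. Then $\nabla f_i(u)=\nabla f_i([u])$. At most one term of $f_i$ is active at any point, so

$$\|\nabla f_i(u)\|_1\le\sqrt k,\qquad\|\nabla f_i(u)-\nabla f_i(v)\|_1\le k\,\|[u]-[v]\|_\infty .\tag{7}$$

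For the key $\bot$, take each $f_i$ constant.

### D.2 Proof of Thm. 4.2: High Games

Given tables $z\in\{0,1\}^{Nk}$, draw independent integers $X_i\in2\mathbb Z+z_i$ with weights proportional to $e^{-x^2/(2\omega^2)}$. Set $\theta=\rho X/(\omega\sqrt k)$, with $\rho$ chosen below. In (B), set the extra coordinate of $\theta$ to zero and ignore it. Call coordinate $i$ *heavy* after round $t$ if $\rho^2\sum_{t'\le t}o_{t'}a_{t',i}^2>k$.

**Lemma D.1.** *Every policy can be simulated by a randomized algorithm that reads only the heavy bits of $z$. For every $z$, the simulated history is within total variation distance $1/k$ of the true one.*

*Proof.* Let $\mathcal L_t(z)$ be the likelihood of the rewards observed up to round $t$, averaged over $X$. Suppose $i$ is not heavy, and fix the other coordinates of $X$. The prior weight times the likelihood is a Gaussian function of $X_i$ with variance at least $\omega^2/2$. By (F5), flipping $z_i$ changes $\mathcal L_t$ by a factor $1\pm5k^{-10}$.

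In round $t$, the simulator draws the menu, the action and $o_t$, and reads the newly heavy bits. Let $z^t$ be $z$ with all unread bits set to zero. The simulator draws the reward from its conditional law under $z^t$, given the history. Apart from factors shared with the true law, the simulated density is

$$\prod_{t\le T}\frac{\mathcal L_t(z^t)}{\mathcal L_{t-1}(z^t)}=\mathcal L_T(z^T)\prod_{t\le T}\frac{\mathcal L_{t-1}(z^{t-1})}{\mathcal L_{t-1}(z^t)} .$$

Comparing this with $\mathcal L_T(z)$ flips each of the $Nk\le k^2$ bits at most once, at a time when it is not heavy. The ratio is therefore $1\pm k^{-7}$. ∎

Let $\iota=2$ in (A) and $\iota=p$ in (B), so that $p(a)\|a\|^2\le\iota$ on the block coordinates. Set $\rho^2=Nkq/(100\iota T)$. Since $\iota T\ge d^2$, we have $\rho\le1/10$. Let $P_0$ draw all $N$ tables independently from $\mu_0$. Let $P_j$ instead draw table $j$ from $\mu_1$.

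**Block $j$ is best under $P_j$.** By (F5), for $|\lambda|\le1/(4\omega^2)$, the moment $\mathbb Ee^{\lambda X_i^2}$ is within a factor $1\pm3k^{-10}$ of its Gaussian value. Chernoff bounds then show that, with probability $1-o(1)$, all $|X_i|\le\omega^2$ and all blocks have norm $\rho(1\pm k^{-1/3})$.

On this event, every normalized coordinate lies where $\chi=1$, and each block encodes its own table. So $F_\kappa$ equals $\eta$ times the score of $\kappa$. By Prop. 4.3(c), with probability $1-o(1)$, every $j'\ne j$ satisfies

$$H(\theta_j)-H(\theta_{j'})\ge\rho\Big(\frac{\eta}{2\ell}-3k^{-1/3}\Big)\ge\frac{\rho\eta}{4\ell}.\tag{8}$$

On the same event, $\Delta_{\max}(\theta)\le1/2$.

**Some block is neglected.** Let $E_j$ be the event that block $j$ ends with at most $q$ heavy coordinates, and that its nonzero main-menu actions are played at most $T/8$ times. The expected total number of heavy coordinates is at most $\rho^2\iota T/k=Nq/100$. Hence $\sum_jP_0(E_j^c)\le N/100+8$, and some $j$ has $P_0(E_j)\ge0.9$.

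Run the simulator of Lemma D.1, sampling the other tables internally. Abort before reading more than $q$ bits of table $j$. This algorithm decides $E_j$, so Prop. 4.3(c) gives $P_j(E_j)\ge0.8$.

With probability $1-o(1)$, the main menu appears at least $T/4$ times. Thus, with probability at least $1/2$ under $P_j$, we have $\theta\in\Theta$ and at least $T/8$ rounds lose a constant fraction of the gap in (8). Therefore

$$R_T\ge c\,T\rho\eta/\ell\ge k^{-6/s}\sqrt{Nk^2T/\iota}.$$

We have $Nk^2\asymp d^{5/3}$ in (A) and $Nk^2\asymp d^{3/2}$ in (B). Taking $s$ large proves both lower bounds. ∎

### D.3 Proof of Lemma 4.5

Averaging $\lceil\sigma^{-2}\rceil$ probes gives a reading with variance at most $\sigma^2$. Adding artificial noise makes the variance exact.

**Part (a).** The use of random directions follows [7]. Suppose we know a bound $R\ge\max\{r,\sigma\}$. Draw $v$ uniformly from $\{\pm k^{-1/2}\}^k$. Take two independent readings of $\langle v,\theta\rangle$ with variance $R^2/k$, and multiply their product by $k$. The result has mean $r^2$ and second moment at most $6R^4$.

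A median of means thus gives $\hat r\ge0$ with $|\hat r^2-r^2|\le R\sigma/100$, using $\lesssim k/\sigma^2$ probes. Start with $R=10$. While $R\ge2\sigma$ and $\hat r^2<R^2/8$, halve $R$ and repeat. This preserves $R\ge r$. At termination, either $R<2\sigma$ or $\hat r\ge R/3$. In both cases $|\hat r-r|\le\sigma$.

**Part (b).** Suppose the maximizing key $\kappa$ has $H_\kappa(\theta)>H_\bot(\theta)$, since otherwise any output works. Put $u=\theta/r$. The teams with $\psi_Q(u)>0$ cover more than a fraction $1-1/\ell$ of the coordinates. On them, $\omega\sqrt k\,u_i$ is within $1/4$ of an integer in $[-\omega^2,\omega^2]$.

Estimate $r$ to relative accuracy $1/(20(\omega^2+1))$. Imagine reading every coordinate within $r/(20\omega\sqrt k)$, normalizing and rounding. This recovers those integers, so $\kappa$ has score above $1-1/\ell$ in the resulting table. Run the decoder of Prop. 4.3(b) on this table, probing only the coordinates that it requests. There are $\lesssim1$ of them, and each costs $\lesssim k/r^2$ probes.

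The remaining parts use a multilevel estimate.

**Lemma D.2.** *Let $G=\frac1k\sum_{i\le k}G_i$, where each known function $G_i$ is computed from $2\ell$ adaptively read coordinates. Suppose $|G_i(\theta+y)-G_i(\theta)|\le A\sqrt k\,\|y\|_\infty$ whenever $\|y\|_\infty\le\sigma\le10$. With high probability, $\lesssim k/\sigma^2$ probes estimate $G(\theta)$ with error $\lesssim A\sigma$.*

*Proof.* Put $\sigma_j=2^{-j/2}\sigma$ for $0\le j\le I=\lceil\log_2k\rceil$. Let $Y_j(i)=G_i(\theta+y)$, where $y$ is a fresh Gaussian vector with coordinate variance $\sigma_j^2/(C\log(kT))$. Only the coordinates read need to be probed, so $Y_j(i)$ costs $\lesssim2^j/\sigma^2$ probes. At negligible cost in total variation, condition each $y$ on $\|y\|_\infty\le\sigma_j$. Then $|Y_j(i)-G_i(\theta)|\le A\sqrt k\,\sigma_j$.

Start from $\frac1k\sum_iY_0(i)$. For each $1\le j\le I$, add the average of $\lceil k2^{-j}\rceil$ independent copies of $Y_j(i)-Y_{j-1}(i)$, with $i$ uniform. The expectation telescopes to within $A\sqrt k\,\sigma_I\le A\sigma$ of $G(\theta)$. By Hoeffding's inequality, each level deviates by $\lesssim A\sigma$. Each level costs $\lesssim k/\sigma^2$ probes. ∎

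Below we obtain the stated errors up to $\lesssim$. Shrinking $\sigma$ by the hidden factor then gives them exactly.

**Part (c).** Find $\hat r$ within $\sigma/4$ of $r$. The function $t\mapsto t+tF(\theta/t)$ is $2$-Lipschitz on $[r/2,\infty)$. So $\hat r+\hat rF(\theta/\hat r)$ is within $\sigma$ of $H_\kappa(\theta)$. By (7), Lemma D.2 applies to $G_i(y)=\hat rf_i(y/\hat r)$ with $A=1$.

**Part (d).** Put $\zeta=\sqrt k\,\sigma/r\le1$ and $u=\theta/r$. Find $\tilde\theta$ and $\hat r$ with $\|\tilde\theta-\theta\|_\infty\le\sigma/4$ and $|\hat r-r|\le\sigma/4$. Let $v=\tilde\theta/\|\tilde\theta\|$ and $\hat a=a_\kappa(v)$. Then $\|u-v\|\le\zeta/2$. By (6), the offset is $rB_v(u)\in[0,r\zeta^2]$, as required.

For $t$ between $r$ and $\hat r$, we have $\|\theta/t-v\|\le\zeta$. So $t\mapsto tB_v(\theta/t)$ has derivative $O(\zeta)$ there. Up to an error $O(\zeta\sigma)$, the offset equals

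$$\hat rB_v(\theta/\hat r)=\frac{c_\kappa(v)}{2\hat r}\|\theta-\hat rv\|^2+\frac1k\sum_iG_i(\theta),$$

where $G_i(y)=\hat r\big(f_i(y/\hat r)-f_i(v)-\langle\nabla f_i(v),y/\hat r-v\rangle\big)$.

The vector $\theta-\hat rv$ has norm $O(\zeta r)$, and we can probe it by subtracting a known term. Part (a) thus estimates the first summand within $O(\zeta\sigma)$.

For the second summand, write $\tilde\theta/\hat r=\lambda v$, where $|\lambda-1|\le2\zeta/3$. Clipping gives $\|[\lambda v]-[v]\|_\infty\lesssim\zeta/\sqrt k$. Hence, for $\|y\|_\infty\le\sigma$,

$$\|[(\theta+y)/\hat r]-[v]\|_\infty\lesssim\zeta/\sqrt k .$$

By (7), Lemma D.2 applies with $A\lesssim\zeta$. The total error is $\lesssim\zeta\sigma=\sqrt k\,\sigma^2/r$. ∎

### D.4 Proof of Thm. 4.2: Low Games

Let $r=\max_j\|\theta_j\|$. In both instances, $\theta\in\Theta$ implies $r\le2$. We prove the bounds for all $r\le3$. Failures of the high-probability procedures contribute $O(1)$ to the expected regret.

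**Instance (B).** For any $\epsilon\le1$, the following procedure returns an $O(\epsilon)$-optimal main action.

1. Estimate each block norm within $\epsilon/2$. Give value zero to blocks whose estimate is at most $2\epsilon$.
2. For the other blocks, estimate $H(\theta_j)$ within $\epsilon$ by Lemma 4.5(b,c).
3. In the best block, read every coordinate within $\epsilon/\sqrt k$. Return the maximizer for this estimate.

It uses $\lesssim(Nk+k^2)/\epsilon^2\lesssim d/\epsilon^2$ probes. One probe takes $\lceil1/p\rceil$ survey rounds.

Run the procedure in the survey rounds for $\epsilon=1,\frac12,\frac14,\dots$. In the main rounds, play its latest output. The expected gap in a main round at time $t$ is $\lesssim\sqrt{d/(pt)}$, and these gaps sum to $\lesssim\sqrt{dT/p}$. The survey rounds cost $O(\sqrt p\,T)$, which is $O(\sqrt{dT/p})$ because $T\le d/p^2$.

**Instance (A).** Put $\epsilon=k/\sqrt T$. Then $T\epsilon=k^2/\epsilon=k\sqrt T$, and $d\sqrt k\le2k^2$. Each round costs at most $3r$, so we may assume $r>100\epsilon$. The policy has four stages. The bounds also hold if the horizon ends during a stage.

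1. *Scale.* For $R=4,2,1,\dots$, estimate all block norms within $R/100$, until the largest estimate $\hat r$ is at least $R$. Then $|\hat r-r|\le r/99$. Keep the blocks with estimate at least $\hat r/2$. They include the optimal block and have norm at least $r/3$. The regret is $\lesssim d/r\le d/\epsilon$.

2. *Keys.* Apply Lemma 4.5(b) to each kept block, again with total regret $\lesssim d/r$. This leaves at most $2N$ candidates $(j,\bot)$ and $(j,\hat\kappa_j)$. The largest of their values $H_\kappa(\theta_j)$ is $h(\theta)$.

3. *Comparison.* There are two cases.

   If $\hat r\le100\sqrt k\,\epsilon$, estimate all candidate values within $\epsilon$ by Lemma 4.5(c), and choose the best. The regret is $\lesssim rd/\epsilon^2\lesssim d\sqrt k/\epsilon$.

   Otherwise apply Lemma 4.5(d) with $\sigma^2=\hat r\epsilon/\sqrt k$. The regret is $\lesssim rd/\sigma^2\lesssim d\sqrt k/\epsilon$. Each candidate now has an action whose offset is at most $4\sqrt k\,\epsilon$ and is known within $4\epsilon$. Treat it as an arm by playing that action and adding the estimated offset to the reward. Run successive elimination down to accuracy $\epsilon$. An arm with gap $\delta$ is pulled $\lesssim(\delta+\epsilon)^{-2}$ times, and each pull costs $O(\delta+\sqrt k\,\epsilon)$. The regret is $\lesssim N\sqrt k/\epsilon$.

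   In both cases, the chosen block has value $h(\theta)-O(\epsilon)$.

4. *Exploitation.* Run OFUL in that block. By (F3), the regret is $\lesssim k\sqrt T+T\epsilon$.

The total is $\lesssim k\sqrt T\le d^{2/3}\sqrt T$. In both instances the hidden factor is $(\ell\log(kT))^C$. Since $\ell\le k^{1/s}$, taking $s$ large completes the proof of Thm. 4.2. ∎

### D.5 Proof of Thm. 4.1

Apply Thm. 4.2 with $\gamma/4$ in place of $\gamma$. Use (A) with $T=d^3$, and (B) with $p=d^{-3}$ and $T=d^7$. In both cases, $\beta$ is smaller than the upper bound for low games.

To obtain listed instances, index the actions by a block, a key and a point of a fine grid. Round the block coordinates so that each menu moves by at most $2^{-k}$ in Hausdorff distance. The listing maps run in polynomial time given $O$.

A policy for either version can be run on the other by playing nearby actions. This changes the law of the history and the regret by $o(1)$. Our upper bounds hold for $r\le3$, and our lower bounds use $\Delta_{\max}\le1/2$. So both survive the slight change in $\Theta$.

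**Parts 1 and 2.** Take the oracle $\mathcal O$ and the language from (F4). Map an input to its game, and the game to the listed instance. The listing maps are computable in polynomial time with oracle $\mathcal O$.

Suppose a static formula has the stated accuracy. Its values on high and low games are then separated by a known threshold, with a margin of $d^{\gamma/2}$ up to logarithms. A constant-factor approximation decides the language on all long inputs. This places the language in $\mathrm{PH}^{\mathcal O}$, contradicting (F4).

**Part 3.** On the instances (A), one plus the worst-case regret of the policy is a static formula. Indeed, $\Theta$ is bounded, and moving $\theta$ by $2^{-k}$ changes the expected regret by $o(1)$. So the supremum may be taken over a grid, and the expectation may be estimated by simulation. This quantity is at least $R_T$. If the policy's regret were at most $d^{1/6-\gamma}R_T$ for all large $d$, the preceding argument would apply to it.

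**Part 4.** Use IP = PSPACE in (F4), with no oracle. The listing maps are then circuits constructible in polynomial time, and the same gaps decide any language in PSPACE. ∎
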